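# A Short Trace Proof of Third-Moment Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gulrajani & Hashimoto (2022) rule out orthogonal symmetries of a distribution whose third moment tensor has full multilinear rank and a unique CP decomposition with distinct weights. We give a short proof of this result, including its rank-deficient form, by taking the trace of one identity. The proof requires no normalization of the factors, and it removes a sign ambiguity that the original argument leaves unresolved. We also reduce the proof of their randomized certificate to a change of variables and the triangle inequality. A small addition shows that any certified bound below 2 implies exact identifiability.

## 1. Introduction

Why should third moments determine a linear map between two unpaired distributions? Two invertible maps that align the same distributions differ by a symmetry, and after whitening this symmetry is orthogonal. The main identifiability result of Gulrajani & Hashimoto (2022, Proposition 3.3) gives conditions on the third moment tensor that force it to be the identity.

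Their proof scales the factors of the tensor to unit length, sorts the terms by weight, and concludes that a symmetry fixes every factor. The last inference needs a further argument. The unit triples $(a,b,c)$ and $(-a,-b,c)$ represent the same term, so a map can fix a term while reversing two of its factors.

We avoid choosing unit factors. View a term as a vector tensored with a matrix, $a\otimes B$. The vector $\operatorname{tr}(B)\,a$ depends only on the term, and any orthogonal map that fixes the term fixes this vector. One identity will show both that the term is fixed and that the trace is nonzero.

Section 3.1 gives this proof, using only definitions and elementary linear algebra. Section 3.2 treats the other principal result of that paper, the guarantee behind the CERTIFY algorithm (their Proposition 3.5).

## 2. Problem Setup

Let $X^s\sim P^s$ and $X^t\sim P^t$ be source and target inputs in $\mathbb R^d$. A $d\times d$ matrix $T$ is *admissible* if $TX^t\overset{d}{=}X^s$. An *orthogonal symmetry* of $P^s$ is an orthogonal matrix $S$ with $SX^s\overset{d}{=}X^s$.

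**Third moments.** Assume that $P^s$ has finite third moments. For random vectors $X_1,X_2,X_3$, each with law $P^s$, put
$$M:=\mathbb E[X_1\otimes X_2\otimes X_3].$$
The ordinary third moment is the case $X_1=X_2=X_3$. The original statement leaves the joint law unspecified. We allow any joint law for which
$$(X_1,X_2,X_3)\overset{d}{=}(X_1,X_3,X_2),\tag{1}$$
and we call an orthogonal matrix $S$ a *symmetry of the triple* if
$$(SX_1,SX_2,SX_3)\overset{d}{=}(X_1,X_2,X_3).\tag{2}$$

For the ordinary third moment these conventions impose nothing: (1) is automatic, and (2) says exactly that $S$ is a symmetry of $P^s$. The same holds for independent draws. Three words from one document in a topic model also satisfy (1), and (2) is then the invariance that the original proof uses implicitly. Appendix B shows that the result is false if (1) is dropped, or if (2) is weakened to invariance of the marginals.

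**CP decompositions.** A *CP decomposition* expresses $M$ as a sum of as few real rank-one *terms* as possible:
$$M=\sum_{i=1}^k a_i\otimes b_i\otimes c_i .$$
The $a_i$ are the *mode-1 factors*. The *weight* of term $i$ is $\|a_i\|\|b_i\|\|c_i\|$. The decomposition is *unique* if every CP decomposition has the same terms up to order. This is the usual uniqueness up to permutation and rescaling of factors.

The *mode-1 unfolding* is the $d\times d^2$ matrix with columns $M_{\cdot pq}$, and the other two unfoldings are defined likewise. The tensor has *multilinear rank* $r$ if its unfoldings have rank $r$. We only use that the first has rank at least $r$.

## 3. Short Proofs of Identifiability for Domain Maps

### 3.1. Third-moment identifiability with a trace

Identify $b\otimes c$ with the matrix $bc^\top$. Exchanging the last two modes then becomes transposition, and applying $S$ to both becomes conjugation. Neither operation changes the trace, so we can perform them together.

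**Proposition 3.1** (Gulrajani & Hashimoto, 2022, Proposition 3.3). *Suppose that:*

1. *$M$ has multilinear rank $r$;*
2. *its CP decomposition is unique;*
3. *the weights of this decomposition are distinct.*

*Then the mode-1 factors span a space of dimension at least $r$, and every symmetry $S$ of the triple fixes this space pointwise. If $r=d$, then $S=I$. In particular, if $M$ is the ordinary third moment and $r=d$, the identity is the only orthogonal symmetry of $P^s$.*

*Proof.* Write the decomposition as $M=\sum_i a_i\otimes B_i$, with $B_i=b_ic_i^\top$. The linear map $a\otimes B\mapsto Sa\otimes SB^\top S^\top$ fixes $M$ by (1) and (2), and sends each term to a rank-one tensor of the same weight. It therefore permutes the terms, by uniqueness, and fixes each one, since the weights are distinct:
$$a_i\otimes B_i=Sa_i\otimes SB_i^\top S^\top.\tag{3}$$
Taking the trace of the matrix part gives
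$$\operatorname{tr}(B_i)\,a_i=\operatorname{tr}(B_i)\,Sa_i .$$
The case $S=I$ of (3) says that $B_i$ is symmetric. A real symmetric matrix of rank one has nonzero trace, so $Sa_i=a_i$.

Finally, the span of the $a_i$ contains every column $M_{\cdot pq}=\sum_i(B_i)_{pq}\,a_i$ of the unfolding, so its dimension is at least $r$. □

The proof does not assume that the factors are orthogonal or linearly independent, and it allows $k>d$. It also gives a precise version of the extension to higher odd moments that Gulrajani & Hashimoto mention without proof.

*Remark 3.2.* For $m\ge1$, Proposition 3.1 holds for $\mathbb E[(X^s)^{\otimes(2m+1)}]$, when this moment exists, and for orthogonal symmetries of $P^s$. Write a term $a\otimes b_1\otimes\dots\otimes b_m\otimes c_1\otimes\dots\otimes c_m$ as $a\otimes B$, where
$$B=(b_1\otimes\dots\otimes b_m)(c_1\otimes\dots\otimes c_m)^\top .$$
The matrix $U=S^{\otimes m}$ is orthogonal. The map $a\otimes B\mapsto Sa\otimes UB^\top U^\top$ fixes the moment tensor and preserves rank-one tensors and their weights. The rest of the proof is unchanged.

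Their whitening reduction now gives the consequence for domain maps.

**Corollary 3.3.** *Suppose that $\Sigma=\mathbb E[X^s(X^s)^\top]$ is invertible, and that the ordinary third moment of $\Sigma^{-1/2}X^s$ satisfies the hypotheses of Proposition 3.1 with $r=d$. Then at most one linear map is admissible.*

*Proof.* See Appendix A.1. □

### 3.2. Certifying identifiability with a change of variables

CERTIFY applies a random orthogonal matrix to the data and tests whether a mapping algorithm recovers that matrix. A symmetry $S$ can be moved between the data and the matrix without changing the algorithm's input. Hence the recovery error $T$ has the same law as $ST$. If a column of each is usually close to the same basis vector, then $S$ cannot move that vector far.

**Proposition 3.4.** *Let $\mathrm{Map}$ be a randomized algorithm that takes two datasets and returns an orthogonal matrix. Let $\mathbf D_0$ be a fixed dataset, let $\mathbf D\in\mathbb R^{n\times d}$ have independent rows drawn from $P^s$, and let $R$ be Haar distributed on $O(d)$. Take $\mathbf D$, $R$ and the algorithm's randomness to be independent, and put*
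$$T=R^{-1}\,\mathrm{Map}(\mathbf D_0,\mathbf DR^\top).$$
*Suppose that $\mathbb P(\|Te_i-e_i\|\le\epsilon)>1/2$ for each standard basis vector $e_i$. Then every orthogonal symmetry $S$ of $P^s$ satisfies:*

1. *$\|S-I\|_{op}\le\|S-I\|_F\le2\epsilon\sqrt d$, where $\|\cdot\|_F$ is the Frobenius norm;*
2. *$S=I$, provided that $2\epsilon\sqrt d<2$.*

*Proof.* See Appendix A.2. □

The operator norm bound is Proposition 3.5 of Gulrajani & Hashimoto (2022). Part 2 strengthens the interpretation of their experiment. For whitened MNIST truncated to 32 dimensions, they report bounds of 0.56 without augmentation and 0.16 with it. If those certificates hold at the stated confidence, each already excludes every nonidentity orthogonal symmetry of the corresponding distribution.

## 4. Related Work

**Domain Mapping** The closest work is Gulrajani & Hashimoto (2022), and theirs are the only earlier proofs of the two results that we know. We keep their starting ideas: a symmetry produces a second CP decomposition, which uniqueness matches to the first, and Haar invariance hides a symmetry from a mapping algorithm.

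For Proposition 3.1, the simplification lies in passing from terms to vectors. Their proof normalizes and sorts the factors. The natural way to complete it with known results is to prove separately that the unique decomposition is symmetric, and then to track signs. Identity (3) and its trace replace all of these steps. The original argument is already short, so the saving in length is modest.

For Proposition 3.4, their proof passes through probabilities of arbitrary sets, a disjointness argument, intersecting balls and a coordinate expansion of an arbitrary unit vector. We apply the triangle inequality at one outcome for each column and sum the squares.

**Tensor Decompositions** Combining uniqueness with an exchange of modes is a known way to show that a decomposition is symmetric, as in Friedland (2016). Related statements appear in Domanov & De Lathauwer (2013) and in Kolda (2015, Section 4.7), who also describes how to align the signs. Identity (3) at $S=I$ is an instance of this idea. Tracing out two modes of a third moment is also classical: for standardized data it gives the skewness vector $\mathbb E[\|X\|^2X]$ of Móri et al. (1993). We apply that contraction to each CP term.

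**Symmetries of Distributions** Richardson & Weiss (2021) and Hagemeyer (2022) use second moments to restrict the possible orthogonal maps and symmetries. Syrota et al. (2026) characterize identifiable alignment on manifolds by the absence of nontrivial measure-preserving isometries, and show that this condition is generic.

## 5. Conclusions

We asked why third moments determine a linear domain map. Under the conditions of Gulrajani & Hashimoto, every symmetry fixes every rank-one term, and the trace turns each term into a nonzero fixed vector. When these vectors span the space, the symmetry is the identity. Their randomized certificate follows just as directly from $ST\overset{d}{=}T$, and it is exact once the bound falls below 2.

## A. Remaining Proofs

### A.1. Proof of Corollary 3.3

*Proof.* Since $\Sigma$ is invertible, $X^s$ is not concentrated on a proper subspace. Thus any admissible maps $T_1,T_2$ are invertible. The matrix $S=\Sigma^{-1/2}T_2T_1^{-1}\Sigma^{1/2}$ preserves the law of $\Sigma^{-1/2}X^s$, and comparing second moments gives $SS^\top=I$. Proposition 3.1 yields $S=I$, so $T_1=T_2$. □

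### A.2. Proof of Proposition 3.4

*Proof.* Replacing $(\mathbf D,R)$ by $(\mathbf DS^\top,RS^\top)$ preserves its law, leaves $\mathbf DR^\top$ unchanged, and turns $T$ into $ST$. Hence $ST\overset{d}{=}T$.

For each $i$, the events $\|Te_i-e_i\|\le\epsilon$ and $\|STe_i-e_i\|\le\epsilon$ therefore both have probability greater than $1/2$. At an outcome common to both,
$$\|Se_i-e_i\|\le\|S(e_i-Te_i)\|+\|STe_i-e_i\|\le2\epsilon .$$
Summing the squares over $i$ proves part 1.

For part 2, suppose that $S\ne I$, so that $S$ has an eigenvalue $\lambda\ne1$ on the unit circle. If $\lambda=-1$, then $\|S-I\|_F\ge2$. Otherwise $\bar\lambda$ is a second eigenvalue, and some power $\lambda^m$ has nonpositive real part. Since $S$ is normal,
$$\|S^m-I\|_F^2\ge|\lambda^m-1|^2+|\bar\lambda^m-1|^2\ge4 .$$
Every power of $S$ is a symmetry, so either case contradicts part 1 when $2\epsilon\sqrt d<2$. □

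## B. Counterexamples for Arbitrary Triples

These examples explain conventions (1) and (2). No proof above depends on them. We use a special case of Kruskal's (1977) theorem: if $k\ge2$ and each of the families $(a_i)$, $(b_i)$, $(c_i)$ is linearly independent, then $\sum_{i=1}^k a_i\otimes b_i\otimes c_i$ is the unique CP decomposition of its sum. All three unfoldings then have rank $k$.

### B.1. A symmetry of the marginals only

Consider a topic model with two words, $\sqrt2e_1$ and $\sqrt2e_2$. The first topic has probability $1/4$ and word probabilities $(1,0)$. The second has probability $3/4$ and word probabilities $(1/3,2/3)$. Draw a topic, and then draw three words independently from it. Condition (1) holds, and
$$M=\tfrac14\mu_1^{\otimes3}+\tfrac34\mu_2^{\otimes3},\qquad \mu_1=\sqrt2\,(1,0),\quad\mu_2=\sqrt2\,(\tfrac13,\tfrac23).$$
This decomposition is unique, has $r=d=2$, and has distinct weights $\sqrt2/2$ and $5\sqrt{10}/18$. However, a single word is uniform on the vocabulary, so exchanging the two coordinates preserves $P^s$. Thus invariance of the marginals cannot replace (2).

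### B.2. A triple without exchangeability

Let $J$ be uniform on $\{1,2,3\}$. Given $J=j$, draw $\sigma\in\{\pm1\}^3$ with probability $\frac18\bigl(1+\frac j4\sigma_1\sigma_2\sigma_3\bigr)$. With basis indices read modulo 3, set
$$(X_1,X_2,X_3)=(\sigma_1e_J,\ \sigma_2e_{J+1},\ \sigma_3e_{J+2}).$$
Each of the three vectors is uniform on $\{\pm e_1,\pm e_2,\pm e_3\}$, and
$$M=\sum_{j=1}^3\frac j{12}\,e_j\otimes e_{j+1}\otimes e_{j+2}.$$
This decomposition is unique, has $r=d=3$, and has distinct weights. The matrix $S=\operatorname{diag}(1,-1,-1)$ reverses exactly two of the three signs, whatever the value of $J$. It therefore satisfies (2), although $S\ne I$. Thus (1) cannot be dropped, and uniqueness with distinct weights does not by itself determine the signs of the factors.
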